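\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\Ls}{\mathrm{L}}
\newcommand{\Rs}{\mathrm{R}}
\newcommand{\PT}{\mathcal{PT}}

\begin{document}
\title{Pirates and Treasure with Many Ships\\ is PSPACE-Complete on a Path}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pirates and Treasure is Stewart's scoring game in which two fleets collect treasure from the vertices of a graph. We show that, when the number of ships is part of the input, the game is PSPACE-complete on a single path, for any two fixed distinct treasure values. It remains so when every ship is alone on a path of its own, so that no move changes the opponent's options. With one positive treasure value, the game on paths is solvable in polynomial time.

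We also identify the equality that the game induces under the disjunctive sum. On general graphs, positions with positive treasure and arbitrary starting score distinguish every two unequal finite scoring games. Positions with one negative treasure value and starting score zero give exactly mis\`ere equivalence modulo the dead-ending games.
\end{abstract}

\section{Introduction}

In Geography and Tron the players move tokens around a graph and try to cut each other off. If each token is put on a tree of its own, nothing is left to fight over. Under normal play each player takes the longest routes available, and under mis\`ere play the shortest. We will see that scoring play is very different.

Pirates and Treasure was introduced by Stewart \cite{pt}. Its rules are these.

\begin{enumerate}
\item Left (she) and Right (he) each have some ships, on distinct vertices of a finite undirected graph. These vertices count as visited.
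\item Every other vertex holds a real amount of treasure.
\item A move takes one of the mover's ships to an unvisited neighbour, and the mover collects the treasure there.
\item Play stops as soon as the player whose turn it is cannot move.
\item The player with more treasure wins, and equal amounts are a tie.
\end{enumerate}

Stewart proved that the game is NP-hard and conjectured that it is PSPACE-complete. For general graphs this is now known. Miltzow proved that Tron is PSPACE-complete \cite{mi}, and Fox and Geissler did the same for Undirected Partizan Geography \cite{fg}, which is the case of unit treasure and one ship each. That case is easy on trees. Recently Davies and Kutner showed that another scoring game, Fjords, is PSPACE-complete on subcubic trees \cite{dk}. Older hardness results concern sums of simple games (Morris \cite{mo}) and players who put private items into a common knapsack (Pieterse and Woeginger \cite{pw}). In all of these games the players take moves away from each other. Our main theorem needs neither this nor a vertex of degree three.

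\begin{theorem}\label{main}
Fix real numbers $x<y$. Deciding whether Left wins moving first, with any number of ships and all treasures in $\{x,y\}$, is PSPACE-complete in each of the following cases:
\begin{enumerate}
\item[(a)] the graph is a path;
\item[(b)] the graph is a disjoint union of paths, each carrying exactly one ship.
\end{enumerate}
\end{theorem}

In (b) the position is a sum of one-player games, each containing at most one binary decision. The fleets are linked only by the time at which play stops. Two values are needed: with one positive value, we solve the game on paths in polynomial time (Theorem \ref{easy}).

Stewart's other aim was a structure theory. Equality of general scoring games is very fine, so he proposed comparing positions only in sums with other positions of the same game. We find out what this gives. For arbitrary positive treasure and starting score, the restricted equality is the unrestricted one (Theorem \ref{scoring}). For one negative value and starting score zero, it is equivalence in the dead-ending mis\`ere universe of Milley and Renault \cite{mr} (Theorem \ref{misere}). Both results come from a construction that imitates a given game in all sums with games of bounded size. This is related to the study of rulesets that attain every normal play value \cite{su}.

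We treat complexity first, then sums in general, and then the normal and mis\`ere variations.

\subsection{Scoring Play Combinatorial Game Theory}

We use the framework of \cite{fs}. All games are finite, and the \emph{depth} of a game is the height of its game tree.

\begin{definition}
A scoring game is $G=\{G^L\mid G^S\mid G^R\}$, where $G^S\in\mathbb R$ is the current score (Left's points minus Right's) and $G^L,G^R$ range over the Left and Right options. The game $\{.\mid s\mid .\}$ is written $s$. The disjunctive sum is
\[G+H=\{G^L+H,\ G+H^L\mid G^S+H^S\mid G^R+H,\ G+H^R\}.\]
The final scores are $\Ls(G)=\max \Rs(G^L)$ and $\Rs(G)=\min \Ls(G^R)$, except that each equals $G^S$ if the player concerned has no option.
\end{definition}

Stewart writes these as $+_\ell$, $G_F^{SL}$ and $G_F^{SR}$. The sum of two positions of Pirates and Treasure is their disjoint union.

\begin{definition}
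Let $\mathcal U$ be a class of scoring games closed under adding constants. Then $G\ge H$ modulo $\mathcal U$ if
\[\Ls(G+X)\ge \Ls(H+X)\quad\text{and}\quad \Rs(G+X)\ge \Rs(H+X)\qquad\text{for all }X\in\mathcal U.\]
Equality means inequality in both directions. We omit $\mathcal U$ when it is the class of all scoring games.
\end{definition}

Since any constant may be added to $X$, this agrees with the definitions by outcome classes in \cite{pt}.

\subsection{An Example}

The following position consists of two paths. The letters are ships and the numbers are treasure.
\[
\begin{array}{|c|c|c|c|c|c|c|c|c|}\hline 1&1&1&3&L&1&1&3&3\\\hline\end{array}
\qquad
\begin{array}{|c|c|c|c|c|}\hline 3&R&3&3&1\\\hline\end{array}
\]
Let Left start. She gets two moves if Right sails west, and four if he sails east. The final scores are therefore
\[
\begin{array}{c|cc}
&\text{Right west}&\text{Right east}\\\hline
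\text{Left west}&4-3=1&6-7=-1\\
\text{Left east}&2-3=-1&8-7=1
\end{array}
\]
The ships never meet, but their owners are playing matching pennies. Right's route picks a time, and Left's route determines whether she is ahead at that time. In our reduction, the possible times will be the clauses of a formula.

\section{Complexity}

Fix $x<y$. In this section the starting score is $0$, and the graph is listed vertex by vertex.

\medskip
\noindent Problem: \textbf{Two-Valued Pirates and Treasure}

\noindent Instance: A position as in Theorem \ref{main}(a) or (b), with treasures in $\{x,y\}$.

\noindent Question: Is the final score positive when Left starts?
\medskip

Put $\mu=(x+y)/2$ and $\delta=(y-x)/2$. Call a vertex \emph{rich} if it holds $y$ and \emph{poor} if it holds $x$. The \emph{balance} of a set of vertices is the number of rich ones minus the number of poor ones. The balance of a ship, or of a player, is that of the vertices collected.

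If $b$ is Left's balance minus Right's, the final score is $\delta b$ or $\mu+\delta b$, according to who is unable to move. So the winner of a play is found by comparing $b$ with a fixed integer. Plays have linear length, and the problem is in PSPACE.

We reduce from the following PSPACE-complete problem \cite{sm}.

\medskip
\noindent Problem: \textbf{Quantified Boolean Formula}

\noindent Instance: A closed prenex formula whose matrix is a conjunction of clauses.

\noindent Question: Is the formula true?
\medskip

As in Stewart's NP-hardness proof, Right's fleet acts as a clock. Here, however, Right adjusts the clock during play.

\paragraph{The list of clauses.}
Directly after each existential variable, insert two new universal variables $p$ and $q$, and add the literals $p$ and $\neg q$ to every clause. This does not change the truth of the formula. Write the result as
\[\Phi=Q_1v_1\cdots Q_nv_n\,(C_1\wedge\dots\wedge C_m),\qquad n,m\ge1.\]
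Note that $v_n$ is universal. Let $v_0$ be one more variable. Put $h_1=1$, $d_0=0$ and
\[
(h_{i+1},\,d_i)=\begin{cases}(h_i+1,\ 2h_i-1)&\text{if $v_i$ is universal,}\\ (h_i+2,\ 2h_i+2)&\text{if $v_i$ is existential.}\end{cases}
\]
Let $N=2h_n+m-1$, so that $0=d_0<d_1<\dots<d_n<N$.

Form a list of clauses $D_0,\dots,D_N$ as follows. For $1\le i\le n$, the $h_i$th entry from the front is $(v_i)$ and the $h_i$th entry from the back is $(\neg v_i)$. These are the \emph{guards} of $v_i$. The middle $m$ entries are $C_1,\dots,C_m$. Every other entry is $(v_0\vee\neg v_0)$.

\paragraph{The position.}
Let $\theta$ be the least odd integer with $\mu+\delta\theta>0$, and put
\[c=2(n+1)+2N-\theta,\qquad M=4(c+2N+2).\]
By repeating clauses we may assume $c>0$. Define
\[A_{-1}=0,\qquad A_{i-1}=(d_i-\tfrac12)M\quad(1\le i\le n),\qquad A_n=NM+c-2N-1.\]
As $c$ is odd, the numbers $a_i=A_i-A_{i-1}$, for $0\le i\le n$, are positive and even.

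An \emph{arm} is a path attached to a ship's starting vertex. We describe it from the ship outwards, and its length is its number of vertices.

Right has $N$ identical \emph{clock ships}. Each has a short arm of length $M$ and a long arm of length $M+2$. An arm of length $u$ consists of $u/2-1$ rich vertices followed by $u/2+1$ poor ones. Right also has a \emph{reserve ship}, with a single arm of $c$ rich vertices.

Left has \emph{variable ships} $s_0,\dots,s_n$. The ship $s_i$ has one arm for each literal $\lambda\in\{v_i,\neg v_i\}$, made of three consecutive parts.
\begin{itemize}
\item The \emph{approach} has $a_i/2-1$ poor vertices followed by $a_i/2+1$ rich ones.
\item The \emph{tail} has $4N+2$ vertices, of which the first $t$ have balance $-f_\lambda(t)$, where
\[
f_\lambda(t)=\begin{cases}0&\text{if $t=0$, or $t=2(N+1+k)$ with $\lambda\in D_k$,}\\ 1&\text{if $t$ is odd,}\\ 2&\text{otherwise.}\end{cases}
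\]
Consecutive values of $f_\lambda$ differ by $1$, so this defines the tail.
\item The \emph{padding} has $N(M+2)+c+2$ poor vertices.
\end{itemize}

This is the position for (b). For (a), lay these paths in a row, beginning with the far end of the reserve ship's arm. Join each two consecutive paths through a new vertex occupied by a Left ship, called a \emph{wall}. Both positions can be built in polynomial time, and we analyse them together.

A ship is \emph{launched} when it first moves. It is then confined to one arm. Launching $s_i$ gives $v_i$ the value that makes the literal of that arm true.

\begin{lemma}\label{win}
Consider a complete play, and let $k$ be the number of clock ships launched on long arms. Left wins if and only if no wall moves, every variable ship completes its approach, and all her other moves are made by one ship, on an arm whose literal belongs to $D_k$. In that case there are exactly $2(N+1+k)\le 4N+2$ of these other moves.
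\end{lemma}

\begin{proof}
Right's ships cannot leave their arms, so he makes at most $N(M+2)+c$ moves. Left therefore makes fewer moves than there are vertices in one padding. She is never out of moves, and she ends with one move more than Right. Hence $b$ is odd, and she wins exactly when $b\ge\theta$.

A variable ship has balance at most $2$. It has balance $2$ exactly when it has completed its approach and gone $t$ steps into its tail, with $f_\lambda(t)=0$. A wall that moves collects either padding or a nonempty final segment of a clock ship's arm, so its balance is negative. A clock ship has balance at least $-2$, with equality if it completes its arm. The reserve ship cannot be obstructed and ends with balance $c$. Thus
\[b\le 2(n+1)+2N-c=\theta,\]
with equality exactly when no wall moves and every variable ship has balance $2$.

If no wall moves, Left makes $NM+2k+c+1=A_n+2(N+1+k)$ moves. When the approaches are complete, the numbers $t$ therefore add up to $2(N+1+k)$, which is positive and less than $4N+4$. Every positive zero of an $f_\lambda$ is at least $2N+2$. So all the balances are $2$ exactly when one ship has $t=2(N+1+k)$ and $\lambda\in D_k$, and the others have $t=0$.
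\end{proof}

During play, let $\alpha$ and $\beta$ count the clock ships launched so far on long and on short arms. Their final values are $k$ and $N-k$. Call $D_\alpha,\dots,D_{N-\beta}$ \emph{live}. Each launch of a clock ship removes one end of the live list.

\begin{lemma}\label{yes}
If $\Phi$ is true, then Left wins.
\end{lemma}

\begin{proof}
Left sails the approaches of $s_0,\dots,s_n$ in order, finishing each before she begins the next. With $j$ clock ships launched, Right has made at most $j(M+2)+c<(j+\frac12)M$ moves. When Left is about to launch $s_i$, for $i\ge1$, he has made $A_{i-1}$ moves. Hence
\[\alpha+\beta\ge d_i\ge 2h_i-1,\]
and at most one of $\alpha,\beta$ is less than $h_i$.

If $\alpha<h_i$ she makes $v_i$ true, and if $\beta<h_i$ she makes it false. Otherwise call $v_i$ \emph{free}. She sets a free existential variable according to a fixed winning strategy for $\Phi$. She makes a free inserted variable $p$ true, and a free inserted variable $q$ false. The other free variables and $v_0$ are set arbitrarily.

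After $A_n>(N-\frac12)M$ moves by each player, all clock ships are launched and Left knows $k$. By Lemma \ref{win}, it suffices to show that her assignment satisfies $D_k$. If $D_k$ is the guard $(v_i)$, then $\alpha<h_i$ throughout, so $v_i$ is true. The guard $(\neg v_i)$ is similar, and $(v_0\vee\neg v_0)$ is always satisfied.

It remains to consider the $C_j$. They are all satisfied if every existential variable was free. Suppose that the existential variable $v_i$ was not. Then $\alpha+\beta\ge 2h_i+2$ at its launch. The next two variables are inserted variables $p$ and $q$, with $h_{i+1}=h_i+2$ and $h_{i+2}=h_i+3$. If $\alpha<h_i$, then $\beta\ge h_i+3$ from that time on, so $p$ is made true. If $\beta<h_i$, then $\alpha\ge h_i+3$ from that time on, so $q$ is made false. In either case every $C_j$ is satisfied.
\end{proof}

\begin{lemma}\label{no}
If $\Phi$ is false, then Right can prevent Left from winning.
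\end{lemma}

\begin{proof}
By Lemma \ref{win}, we may assume that Left never moves a wall and makes at most $4N+2$ moves outside the approaches. Right sails the clock ships one at a time, each to the end of its arm, and leaves the reserve until last. For $0\le i\le n$, let \emph{checkpoint $i$} be the moment just before he launches clock ship number $d_i+1$.

If some live clause is already false at a checkpoint, he chooses his remaining arms so that it becomes $D_k$, and Left does not win. Otherwise he proceeds as follows. We show inductively that at checkpoint $i$ exactly $s_0,\dots,s_i$ have been launched, and that the values of $v_1,\dots,v_i$ agree with a fixed winning strategy for the universal player.

At every checkpoint we will have $\alpha,\beta\le h_n$. So all the $C_j$ are live, the guard $(v_j)$ is live exactly when $\alpha<h_j$, and $(\neg v_j)$ is live exactly when $\beta<h_j$.

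At checkpoint $0$ Left has launched one ship. All guards are live and none is false, so that ship is $s_0$. From checkpoint $i-1$, where $\alpha,\beta<h_i$, Right arranges to reach checkpoint $i$ with
\[
(\alpha,\beta)=\begin{cases}
(h_i+1,\ h_i+1)&\text{if $v_i$ is existential,}\\
(h_i-1,\ h_i)&\text{if $v_i$ is universal and the strategy makes it true,}\\
(h_i,\ h_i-1)&\text{if $v_i$ is universal and the strategy makes it false.}
\end{cases}
\]
The two numbers add up to $d_i$, and both are less than $h_{i+1}$. Both guards of each $v_j$ with $j>i$ are live, so $s_j$ has not been launched. If $s_i$ had not been launched either, Left would have made at most $A_{i-1}+4N+2<d_iM$ moves. This is impossible, as Right has made at least $d_iM$. Finally, if $v_i$ is universal, its one live guard is not false, so it has the required value.

At checkpoint $n$ all variables have values and some $C_j$ is false. That clause is live, so Right can make it $D_k$.
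\end{proof}

Lemmas \ref{yes} and \ref{no} complete the proof of Theorem \ref{main}.

\section{The Game in General}

We now allow arbitrary graphs. Let $\PT$ be the class of positions with positive real treasures and any starting score. Stewart showed that only the trivial position equals $0$ modulo $\PT$ \cite{pt}. The following theorem covers every pair of games.

\begin{theorem}\label{scoring}
For all finite scoring games $G$ and $H$, we have $G\ge H$ modulo $\PT$ if and only if $G\ge H$. Test positions with one ship per player suffice.
\end{theorem}

The usual test games are built by prescribing their options. As Stewart observes, game trees in Pirates and Treasure cannot be prescribed freely. We will instead replace each move of a test game by a long forced exchange. The same construction is needed for mis\`ere play, so we describe it for both conventions.

Fix a positive integer $n$. A game is \emph{small} if its depth is at most $n$ and, in scoring play, all its scores lie in $[-n,n]$.

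\begin{definition}
A position $P$ with one ship per player \emph{imitates} a scoring game $X$ if $P^S=X^S$ and, for all small $G$, the sums $G+P$ and $G+X$ have the same two final scores. In mis\`ere play we require instead that these sums have the same mis\`ere outcome.
\end{definition}

\paragraph{The frame.}
Suppose that both players have options in $X$, and that each option $Y$ is imitated by a position $P_Y$, with ships at $l_Y$ and $r_Y$. List the options, with repetitions if necessary, so that each player has at least two. Repetitions count as different options. Take disjoint copies of the $P_Y$, remove their ships, and join $l_Y$ to $r_Y$ in each. Place a Left ship at a new vertex $l$ and a Right ship at a new vertex $r$.

A \emph{stem} is a path of $n+2$ new vertices. A \emph{lane} is a path of $D$ new vertices, where $D$ will be chosen later. For each Left option $Y$, add:
\begin{itemize}
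\item an \emph{attack stem} attached to $l$, with a \emph{main lane} and a \emph{race lane} attached to its far end;
\item a \emph{defence stem} attached to $r$, with a \emph{reply lane} attached to its far end, and an edge from the last vertex of this lane to $r_Y$;
\item a vertex called the \emph{gate}, adjacent to $l_Y$, to $r_Y$, and to the last vertex of the main lane.
\end{itemize}
Do the same for each Right option, with the players exchanged. Finally add a \emph{hub}, adjacent to the last vertex of every race lane.

A lane belongs to Left if its stem is attached to $l$, and otherwise to Right. Between lanes of opposite players we define a relation:
\begin{itemize}
\item a main lane \emph{beats} every reply lane except the one for its own option;
\item a reply lane beats every race lane;
\item a race lane beats every main lane.
\end{itemize}
No two lanes beat each other.

Consider play in the sum with a small game $G$. Left \emph{hurries} if, from the first move of either ship, she moves her ship whenever she can. At most $n$ moves are ever made in $G$. So, when she hurries,
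\begin{equation}\label{lag}
\text{just after her ship's $t$th move, his has made between $t-n-1$ and $t$ moves.}
\end{equation}
A \emph{rout} is, in scoring play, a final score greater than $n$ plus the greatest score in $X$. In mis\`ere play it is a win for Left.

We will add to the frame, attaching nothing more to $l$, $r$ or the $P_Y$, so that the following statements hold when Left hurries into a lane $i$. They will also hold with the players exchanged.
\begin{enumerate}
\item[(F1)] If Right enters a lane beaten by $i$, or turns off his stem without entering a lane, Left can force a rout.
\item[(F2)] If both take race lanes and Left's ship moved first, she can force a rout.
\item[(F3)] Suppose the two lanes are the main and reply lanes of one option $Y$, and the owner of the main lane sailed first. Then Left can force either a rout, or that the ships move on every turn until hers is at $l_Y$ and his is at $r_Y$. In the latter case the position has become $P_Y$, with the owner of the reply lane to move.
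\end{enumerate}

\begin{lemma}\label{frame}
A position $P$ with these properties, and with $P^S=X^S$ in scoring play, imitates $X$.
\end{lemma}

\begin{proof}
By symmetry, it suffices to show that Left does at least as well in $G+P$ as in $G+X$. Until a ship moves, she follows an optimal strategy for $G+X$. Neither game can end during this phase. Afterwards she hurries.

Suppose her strategy calls for the move from $X$ to $Y$. She takes the attack stem of $Y$. By (\ref{lag}), Right has entered a stem by the time she must choose a lane. If it is a defence stem, she takes the main lane, and (F1) or (F3) applies. If it is an attack stem, she takes the race lane, and (F1) or (F2) applies.

Suppose Right's ship moves first. If he takes the attack stem of $Y$, she takes the defence stem of $Y$, and (F1) or (F3) applies. If he takes the defence stem of a Left option, she takes the attack stem and main lane of a different Left option, and (F1) applies.

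A rout is at least as good as any result of $G+X$. In the remaining case, play reaches $G'+P_Y$ where her strategy for $G+X$ reaches $G'+Y$, with the same player to move. Here $G'$ is small and $P_Y$ imitates $Y$.
\end{proof}

Let $\mathcal D$ be the least class of scoring games that contains all constants, all $\{.\mid s\mid t\}$ with real $t<s$, all $\{t\mid s\mid .\}$ with real $t>s$, and every game in which both players have options and all options are in $\mathcal D$. It is closed under adding constants.

\begin{lemma}\label{imitate}
For every $n$, every $X\in\mathcal D$ is imitated by a position in $\PT$.
\end{lemma}

\begin{proof}
The first three kinds of game are themselves positions, on at most three vertices. Otherwise use induction to build the frame, and give it the starting score $X^S$.

Number all the lanes $1,\dots,q$. Take $D=q(2n+7)$, and divide each lane into $q$ \emph{sections} of $2n+7$ vertices. The first vertex of each section is a \emph{chest}. On lane $i$, attach a leaf, its \emph{exit}, to the middle vertex of section $i$. For a large number $B$, let the first $s$ chests of lane $j$ hold $(3s+\varepsilon_{sj})B$ in total, where
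\[
\varepsilon_{sj}=\begin{cases}0&\text{if }s=j,\\ -1&\text{if lane $s$ beats lane $j$,}\\ 1&\text{otherwise.}\end{cases}
\]
Every chest then holds at least $B$. Put \emph{prizes} of at least $(3q+2)B$ on the hub and on every $l_Y$ and $r_Y$. Choose the difference between the prizes at $l_Y$ and $r_Y$ so that the exchange in (F3) ends with score $Y^S$. All other new unoccupied vertices hold $1$.

A prize exceeds the total of the chests on any lane by at least $B$. Choose $B$ so large that a lead of $B$ in chests and prizes is a rout, provided Right has entered no $P_Y$.

Let Left hurry along lane $i$, and let Right be in a lane $j$ which does not beat $i$. By (\ref{lag}), she knows $j$ before she reaches her exit. Suppose one ship is the first to take an exit, from section $s$. Its owner then has only moves in $G$ left. By (\ref{lag}), the game ends with the other ship within $n+2$ steps of the middle of section $s$ of its own lane. Both ships have then collected exactly $s$ chests.

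If Right exits, Left's lead is therefore $\varepsilon_{ji}B=B$, a rout. If $i$ beats $j$ and Left exits, her lead is $-\varepsilon_{ij}B=B$. Nobody can turn off a stem, so this proves (F1).

For (F2) and (F3), Left sails straight on, and we may assume that Right does not exit. In (F2) she reaches the hub first. Right can reach no prize, so this is a rout.

In (F3), suppose first that Left has the main lane. If Right moves his ship on every turn, he enters $r_Y$ just after she enters the gate, and she moves to $l_Y$. Otherwise she moves from the gate to $r_Y$, and he can reach no prize. Now suppose that she has the reply lane. When she takes $l_Y$, Right is at best at the gate. Either he moves to $r_Y$ at once, completing the exchange, or she takes $r_Y$ too and he can reach no prize.

After a completed exchange, the outside neighbours of $l_Y$ and $r_Y$ have been visited. The position is thus $P_Y$.
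\end{proof}

The last step adapts Siegel's argument for mis\`ere games \cite{si}. Larsson, Nowakowski and Santos developed that argument for general classes of games, including scoring games \cite{lns}. We include the short version that we need.

\begin{proof}[Proof of Theorem \ref{scoring}]
Write $G\succeq H$ for $G\ge H$ modulo $\mathcal D$. Choose $n$ so that $G$ and $H$ are small. By Lemma \ref{imitate}, inequality against all positions of $\PT$ with one ship per player implies $G\succeq H$. So it suffices to show, for all games, that $G\succeq H$ implies $G\ge H$. Below, $K$ denotes a sufficiently large constant.

First, if $G\not\succeq H$, there are $X,Y\in\mathcal D$ with
\[\Ls(G+X)<0<\Ls(H+X),\qquad \Rs(G+Y)<0<\Rs(H+Y).\]
One of these exists by definition, after adding a constant. Given $Y$, take $X=\{Y\mid0\mid-K\}$. Given $X$, take $Y=\{K\mid0\mid X\}$.

Now let $G\succeq H$. We claim the following.
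\begin{enumerate}
\item[(i)] If $H$ has no Left option, then neither has $G$, and $G^S\ge H^S$.
\item[(ii)] For each $H^L$, there is some $G^L\succeq H^L$ or some $H^{LR}\preceq G$.
\end{enumerate}
For (i), test with $\{.\mid0\mid-K\}$ and with $0$. Suppose (ii) fails at $H^L$. For each Left option $G_i$ of $G$ and each Right option $H_j$ of $H^L$, choose $X_i,Y_j\in\mathcal D$ with
\[\Ls(G_i+X_i)<0<\Ls(H^L+X_i),\qquad \Rs(G+Y_j)<0<\Rs(H_j+Y_j).\]
Let $T=\{Y_j,-K\mid0\mid X_i,K\}\in\mathcal D$, using all $i$ and $j$. In $G+T$, Right answers a move to $G_i$ with $X_i$, and every Left move in $T$ gives a negative final score. So $\Ls(G+T)<0$. In the same way $\Rs(H^L+T)>0$, and hence $\Ls(H+T)>0$. This contradicts $G\succeq H$.

We prove both final score inequalities for arbitrary $X$ by induction on the total depth of $G$, $H$ and $X$. By symmetry, consider Left moving first. If she has no move in $H+X$, use (i). If her best move is in $X$, copy it in $G+X$. If it is to $H^L+X$, then (ii) and induction give one of
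\begin{align*}
\Ls(G+X)&\ge \Rs(G^L+X)\ge \Rs(H^L+X),\\
\Ls(G+X)&\ge \Ls(H^{LR}+X)\ge \Rs(H^L+X).
\end{align*}
In every case $\Ls(G+X)\ge\Ls(H+X)$.
\end{proof}

\subsection{Comparison With Normal Play}

For $x>0$, let $\PT_x$ consist of the positions with starting score $0$ and every treasure equal to $x$. If Left starts, the final score is $x$ when Right runs out of moves and $0$ otherwise. This is normal play (compare \cite{tw}). In this subsection, sums, values and inequalities have their normal play meanings \cite{onag}.

\begin{theorem}\label{easy}
A position of $\PT_x$ on a disjoint union of paths, with any number of ships, has normal play value $z$ or $z+*$ for some number $z$. The value, and hence the outcome, can be computed in polynomial time.
\end{theorem}

\begin{proof}
Regard each maximal run of unvisited vertices as a heap. Each ship has a set of heaps that it may use. A move removes one vertex from one of these heaps, and restricts the ship to that heap. We consider all games of this form. By a copying strategy, shrinking a ship's set never helps its owner.

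Suppose that in $J$ a Left ship $s$ is restricted to a nonempty heap $I$, and let $H$ be $J$ with one vertex fewer in $I$. We claim that $J\ge H+*$. Left plays second in $J-H+*$. If Right takes the star, she moves $s$ in $J$, leaving $H-H$. Otherwise she copies his move in the other component when this is legal, and wins by induction. Copying fails only when Right has taken the last vertex of $I$ in $J$. The resulting game $J'$ is $H$ with the set of one Right ship shrunk. She takes the star and leaves $J'-H\ge0$. This proves the claim.

Let $G^L$ be reached from $G$ by moving $s$ in $I$. Restricting $s$ to $I$ in $G$ gives a game $J$ with $G\ge J\ge G^L+*$. By symmetry,
\[G^L\le G+*\le G^R\qquad\text{for all options.}\]

We now argue as for Col in \cite{onag}. By induction, each option is a number or a number plus $*$. Let $a$ be the greatest number part of a Left option and $b$ the least of a Right option, taking $-\infty$ or $+\infty$ if there is none. Then $a\le b$. If $a<b$, the simplicity theorem says that $G$ is the simplest number $z$ with $z\not\le G^L$ and $z\not\ge G^R$ for all options. If $a=b$, then all options with this number part have the same value $g$, because $a$ and $a+*$ are incomparable. The other options are dominated, so $G=\{g\mid g\}=g+*$.

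For the algorithm, let the graph have $v$ vertices, and delete each vertex when a ship leaves it. Every component that arises is a subpath. A ship that has moved is at an end of its component, so the interior of a component is as it was at the start. Hence there are $O(v^2)$ possible components. A move replaces a component by at most two shorter ones. We compute their values in order of length, using the rule above. All these games have depth at most $v$, so the numbers have $O(v)$ binary digits, and each step takes polynomial time.
\end{proof}

\subsubsection*{A Few Notes}

Let $S$ be a finite nonempty set of positive integers. Theorems \ref{main} and \ref{easy} classify the game on paths with treasures in $S$. It is in P if $|S|=1$, and it is PSPACE-complete otherwise.

Large fleets are needed in Theorem \ref{main}. On a forest, the present vertices of the ships determine everything that has been visited. For a fixed number of ships there are therefore only polynomially many positions.

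The stopping rule is needed in Theorem \ref{main}(b). If play continued until both fleets were stuck, each ship would simply take its more valuable arm.

\subsection{Comparison With Mis\`ere Play}

For $x>0$, let $\PT_{-x}$ consist of the positions with starting score $0$ and every treasure equal to $-x$. The first player ties if he or she is the one who runs out of moves, and otherwise loses. So the scoring outcome and the mis\`ere outcome determine each other, and we may ignore the scores. Write $G\equiv H\pmod{\mathcal U}$ if $G+X$ and $H+X$ have the same mis\`ere outcome for all $X\in\mathcal U$.

A game is \emph{dead-ending} if, in each of its positions, a player who has no move will never have one again \cite{mr}. The class $\mathcal E$ of these games contains $\PT_{-x}$.

\begin{theorem}\label{misere}
For every $n$, every dead-ending game is imitated in mis\`ere play by a position of $\PT_{-x}$ with one ship per player. Consequently, for all finite games $G$ and $H$,
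\[G\equiv H\pmod{\PT_{-x}}\quad\Longleftrightarrow\quad G\equiv H\pmod{\mathcal E}.\]
\end{theorem}

\begin{proof}
The second statement follows from the first by taking $n$ at least the depths of $G$ and $H$.

Let $X\in\mathcal E$. If one player has no option, that player has no moves anywhere in $X$. Put that player's ship on an isolated vertex, and the other ship at the root of a copy of the game tree. This position has the same game tree as $X$.

Otherwise use induction to build the frame. Let $p$ be the largest number of vertices in a $P_Y$. Put $K=10(n+p+5)$ and $D=8K$, and make three additions.
\begin{itemize}
\item Whenever lane $i$ beats lane $j$, join the $K$th vertex of $i$ to the first vertex of $j$ through a path of $5K$ new vertices, called a \emph{chute}. The new vertex next to lane $j$ is its \emph{sink}.
\item Attach a leaf to the hub.
\item Attach a \emph{trap}, a pendant path of $20K$ vertices, to the hub, to each gate, and to each vertex of the stems, lanes and chutes other than the sinks.
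\end{itemize}
(Long private paths are a familiar mis\`ere penalty; see \cite{dk}.) Within its first $20K$ moves, a launched ship can get stuck only at a sink, at the hub's leaf, or inside some $P_Y$. If Left hurries and her ship is stuck after $t$ moves, she wins provided that Right's ship cannot be stuck in fewer than $t+n+2$ moves.

Let Left hurry into lane $i$. Suppose that Right enters a trap from his stem, or enters a lane $j$ that does not beat $i$. Left has two plans.

\emph{Plan 1.} She sails to the end of her lane. From a race lane she takes the hub and its leaf. From a main lane she takes the gate, $r_Y$ and $l_Y$. From a reply lane she takes $l_Y$, then the gate if it is unvisited, and then $r_Y$. In the last two cases she is sealed inside $P_Y$, where she moves arbitrarily. If she is not obstructed, her ship is stuck in fewer than $9K$ moves.

\emph{Plan 2.} This is available if $i$ beats $j$ and Right has left the first vertex of $j$ without entering the chute from $i$ to $j$. She takes that chute. Both its attachment vertices are visited, so Right cannot enter it. Her ship is stuck at the sink in fewer than $7K$ moves.

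\emph{Claim.} Suppose Left follows either plan and Right turns off his stem or lane into a trap or chute. Then, until it has made $10K$ moves, his ship is not stuck and does not obstruct her.

This is clear for a trap, so suppose he enters a chute. A ship at a sink is stuck only if the neighbouring chute vertex has been visited. Right has no access to a chute used by Left. If he visits that neighbour before the sink, he must continue to the sink or into a trap. So he can be stuck at a sink only after crossing the whole of its chute towards it.

If he crosses his first chute in that direction, he arrives next to the first vertex of a lane beaten by $j$. That lane is neither $i$ nor $j$, so the vertex is unvisited and he is not stuck. Whichever way he crosses his first chute, it costs $5K$ moves, and he can emerge only at the first or $K$th vertex of a lane. By (\ref{lag}), Left has already visited these two vertices of her own lane. He then needs at least $5K$ more moves to be stuck at a sink. He needs at least $7K$ more to reach the last vertex of any lane, and thus the hub, a gate or a $P_Y$. This proves the claim.

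For (F1), if Right turns off his stem, Left wins by Plan 1. Suppose that $i$ beats $j$. When she reaches the $K$th vertex of $i$, he has left the first vertex of $j$, by (\ref{lag}). If he entered the chute from $i$ to $j$, she wins by Plan 1 and the claim. Otherwise she uses Plan 2. His ship can make at least $8K$ moves whether or not it stays in its lane, so she wins.

For (F2) and (F3), Left starts on Plan 1. By the claim, we may assume that Right does not turn off his lane. In (F2) she takes the hub first. Only a trap remains at the end of his lane, and she wins.

In (F3), suppose first that she has the main lane. If Right has moved his ship on every turn, he enters $r_Y$ just after she enters the gate, and she completes the exchange by moving to $l_Y$. Otherwise she takes $r_Y$ and completes Plan 1, while he is left with a trap. Now suppose that she has the reply lane. When she takes $l_Y$, he is at best at the gate. If he moves to $r_Y$ at once, the exchange is complete. Otherwise she completes Plan 1, and he is left with a trap, either at the gate or at the end of his lane.

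As before, a completed exchange leaves exactly $P_Y$. Lemma \ref{frame} finishes the proof.
\end{proof}

Stewart conjectured that no nontrivial position of $\PT_{-x}$ equals $0$. For equality modulo $\PT_{-x}$, this already fails by a theorem of Milley and Renault. They show that a game in which only one player ever moves, added to its copy with the players exchanged, is equivalent to $0$ modulo $\mathcal E$ \cite[Theorem 6]{mr}. Two disjoint edges, one with a Left ship and one with a Right ship, are thus a counterexample. Theorem \ref{misere} supplies the converse inclusion: the game satisfies no equalities other than those of $\mathcal E$. In particular, the simplest forms for $\mathcal E$ \cite{si2} are a complete invariant for positions of $\PT_{-x}$.

One natural case on paths remains open.

\begin{problem}
What is the complexity of $\PT_{-x}$ on a path, with any number of ships?
\end{problem}

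\section{Conclusion}

With many ships, a second treasure value takes Pirates and Treasure on a path from polynomial time (for one positive value) to PSPACE-complete, and the hardness needs no contact between the fleets. On general graphs, restricting the test games to $\PT$ leaves the equality of scoring games unchanged, while restricting them to $\PT_{-x}$ gives the dead-ending mis\`ere theory. It would be interesting to know which equality arises when the treasures come from a fixed set of two values.

\end{document}
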